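# The least variance of expectation-enforcing strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

An autocratic strategy makes a payoff constraint hold in expectation against every opponent. We determine how closely the constraint can be made to hold on the realized path of play. We consider two-player repeated games with finitely many actions, observed actions, and one constraint that is enforceable for some discount factor $\lambda<1$. Let $V(\lambda)$ be the least worst-case variance of the realized discounted constraint, over autocratic strategies of arbitrary memory, and let $\varepsilon=1-\lambda\to0$. Then $V$ is eventually zero, or has order $\varepsilon^{2k/(k+1)}$ for some $k\in\{1,2,\dots,\infty\}$, or satisfies $\log(1/V)\sim I/\varepsilon$ or $\log(1/V)\sim\gamma\varepsilon^{-1}\log(1/\varepsilon)$. All of these possibilities occur, including every exponent in the sequence $1,4/3,3/2,8/5,\dots$. Linear programming finds $k$, and the constants $I$ and $\gamma$ come from explicit one-shot games. Dimou and McAvoy proved that reactive learning strategies suffice for enforcing expectations. We show that this does not extend to second moments. Whenever the constraint cannot be bracketed by pure actions, every autocratic reactive learning strategy has worst-case variance of order $\varepsilon$, even if the optimum is exponentially small.

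## 1 Introduction

A player who promises a certain split of payoffs may be able to keep the promise on average and still miss it in the game that is actually played. The theory of unilateral payoff control is mostly about the average. Press and Dyson [1] found "zero-determinant" strategies, which impose a linear equation on expected payoffs in the repeated prisoner's dilemma. McAvoy and Hauert [2] extended them to "autocratic" strategies in discounted games with general action spaces.

Dimou and McAvoy [3] settled which expectations can be controlled. Write the constraint as a function $\varphi$ of the two actions, whose discounted average should vanish. Player $X$ needs one mixed action that keeps the mean of $\varphi$ non-negative, another that keeps it non-positive, and sufficient patience. She can then use a two-point reactive learning strategy. Such a strategy never looks at which of her own actions was realized, and more memory does not enlarge the set of enforceable constraints.

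Less is known about realized payoffs. If the two bracketing actions can be taken pure, which is Ueda's condition for classical zero-determinant strategies [4], then a deterministic feedback rule keeps the undiscounted partial sums of $\varphi$ bounded on every path [5]. Mixed actions enforce strictly more constraints [3, 6], but they add noise. In the related theory of approachability, Blackwell's theorem [7] bounds the error after $T$ rounds by $O(T^{-1/2})$, and Mannor and Perchet [8] gave conditions for the faster rate $T^{-1}$. In our setting, these two rates correspond to variances of order $1-\lambda$ and $(1-\lambda)^2$. Two questions remain:

- How small can an autocratic player make the variance of the realized constraint?
- Do the simple strategies that control the mean also minimize the variance?

We answer the first question for every finite game and every constraint that is enforceable with discounting (Theorem 1). The answer is exact up to constant factors when the decay is polynomial, and exact on the logarithmic scale when it is faster. There are infinitely many rates between the two familiar ones. In a $5\times4$ game with entries in $\{-1,0,1\}$, for example, the least variance has order $(1-\lambda)^{4/3}$, and no game with fewer actions for either player has a fractional exponent. When the target lies strictly inside the interval of enforceable values, the least variance is zero or at most exponentially small, and we compute the rate.

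The answer to the second question is negative. If pure actions cannot bracket the constraint, an autocratic strategy that ignores its own realized actions has worst-case variance of order $1-\lambda$ (Theorem 2). Moreover, unless zero variance is attainable, strategies with a fixed number of memory states achieve at best a power of $1-\lambda$ (Proposition 1).

Several tools are borrowed. Our strategies combine the next-round correction of [2, 3] with feedback on the realized total, as in [5]. The exponential estimates adapt the local adjustment coefficients of ruin theory [9] to a game. One lower bound uses a geometrically decreasing risk parameter, as in discounted exponential-utility control [10]. The elimination procedure behind the fractional exponents is in the spirit of facial reduction and singularity degree [11, 12].

Section 2 introduces the model and the one-shot quantities that determine the rates. Section 3 proves the classification. Section 4 treats restricted strategies and the size of the game, and Section 5 realizes every case.

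## 2 Background and auxiliary results

### 2.1 Repeated games and realized constraints

Players $X$ and $Y$ have finite action sets $S_X$ and $S_Y$, of sizes $m$ and $n$. In round $t\ge0$ they simultaneously choose $x_t\in S_X$ and $y_t\in S_Y$, and both choices are then observed. A strategy assigns a mixed action to each finite history.

Fix $\varphi:S_X\times S_Y\to\mathbb R$, viewed as a matrix whose rows belong to $X$. For instance, $\varphi=\alpha u_X+\beta u_Y-\kappa$ encodes a linear relationship between the payoffs. We write $\varphi^2$ for the entrywise square, and we extend both $\varphi$ and $\varphi^2$ bilinearly to mixed actions $\tau\in\Delta(S_X)$ and $\eta\in\Delta(S_Y)$. For $\lambda\in(0,1)$, put
$$
\varepsilon=1-\lambda,\qquad \varphi_t=\varphi(x_t,y_t),\qquad W=\sum_{t=0}^\infty\lambda^t\varphi_t,\qquad Z=\varepsilon W .
$$
A strategy $\sigma_X$ is *$(\varphi,\lambda)$-autocratic* if $\mathbb E_{\sigma_X,\sigma_Y}[Z]=0$ for every $\sigma_Y$. If one exists, $\varphi\equiv0$ is *$\lambda$-enforceable*.

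**Definition 1.** The *least variance* is
$$
V(\lambda)=\inf_{\sigma_X\text{ is }(\varphi,\lambda)\text{-autocratic}}\ \sup_{\sigma_Y}\ \mathbb E_{\sigma_X,\sigma_Y}[Z^2].
$$

Rescaling $\varphi$ multiplies $V$ by a constant and does not change the quantities $k$, $I$ and $\gamma$ defined below. In the proofs we therefore assume $|\varphi|\le1$. We also assume $\lambda\ge1/2$, so that $\lambda\ge e^{-2\varepsilon}$. Asymptotic notation refers to $\varepsilon\to0$ with $\varphi$ fixed, and $\asymp$ means equality up to positive constant factors.

### 2.2 Mixed and pure security levels

For each sign, define
$$
v^\pm=\max_{\tau\in\Delta(S_X)}\min_{y\in S_Y}\pm\varphi(\tau,y),\qquad
p^\pm=\max_{x\in S_X}\min_{y\in S_Y}\pm\varphi(x,y),
$$
and let $\Phi^\pm=\{\tau:\pm\varphi(\tau,y)\ge0\text{ for all }y\}$. The interval of enforceability of [3] is $[-v^-,v^+]$. Pure actions *bracket* the constraint if $p^+,p^-\ge0$. Replacing $\varphi$ by $-\varphi$ exchanges the two signs and preserves $V$.

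We use one result of Dimou and McAvoy [3, Section 3]. The constraint $\varphi\equiv0$ is $\lambda$-enforceable for some $\lambda<1$ if and only if
$$
v^+\ge0,\qquad v^-\ge0,\qquad\text{and either }\ v^++v^->0\ \text{ or }\ \Phi^+\cap\Phi^-\neq\emptyset. \tag{1}
$$
It is then enforceable for all larger $\lambda$. **We assume Eq. 1 throughout.**

By the minimax theorem, $Y$ has mixed actions $\eta^+$ and $\eta^-$ such that
$$
\pm\varphi(x,\eta^\pm)\le v^\pm\qquad\text{for all }x\in S_X. \tag{2}
$$

### 2.3 Continuation values and ledger strategies

Given $\sigma_X$, call a history *reachable* if it has positive probability against some opponent.

**Lemma 1.** Let $\sigma_X$ be autocratic. At a reachable history $h$ of length $t$, the conditional mean of $\sum_{s\ge0}\lambda^s\varphi_{t+s}$ is a number $\Psi(h)$ that does not depend on the opponent. Against every opponent,
$$
\mathbb E[W^2]=\sum_{t\ge0}\lambda^{2t}\,\mathbb E\Big[\big(\varphi_t+\lambda\Psi(h_{t+1})-\Psi(h_t)\big)^2\Big],
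$$
where $h_t$ is the history before round $t$.

*Proof.* Take an opponent against whom $h$ has positive probability, and alter his play only from $h$ onward. Since $\mathbb E[W]$ cannot change, neither can the conditional mean at $h$. The variables $\xi_t=\varphi_t+\lambda\Psi(h_{t+1})-\Psi(h_t)$ are therefore bounded martingale differences. Since $\Psi(h_0)=0$, we have $W=\sum_t\lambda^t\xi_t$, and orthogonality gives the formula. ∎

Our strategies keep an explicit record of the continuation value.

**Definition 2.** A *ledger strategy* maintains a balance $\psi_t\in\mathbb R$, with $\psi_0=0$. The current balance determines both the mixed action $\tau_t$ and which of the following two updates is used:
$$
\text{exact: }\ \psi_{t+1}=\frac{\psi_t-\varphi(x_t,y_t)}{\lambda};\qquad\qquad
\text{averaged: }\ \psi_{t+1}=\frac{\psi_t-\varphi(\tau_t,y_t)}{\lambda}.
$$

The averaged update is the generalized next-round correction of [3].

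**Lemma 2.** If the balance of a ledger strategy is bounded over reachable histories, then the strategy is autocratic, and against every opponent
$$
\mathbb E[W^2]\le\sum_{t\ge0}\lambda^{2t}\,\mathbb E\big[\mathbf 1\{\text{round }t\text{ is averaged}\}\,\varphi^2(\tau_t,y_t)\big].
$$

*Proof.* Let $\xi_t=\varphi_t-\varphi(\tau_t,y_t)$ in averaged rounds, and let $\xi_t=0$ otherwise. Then $\varphi_t=\psi_t-\lambda\psi_{t+1}+\xi_t$, so boundedness gives $W=\sum_t\lambda^t\xi_t$. Conditional on $h_t$ and $y_t$, the action $x_t$ has law $\tau_t$. Thus the $\xi_t$ are martingale differences, and the conditional second moment in an averaged round is at most $\varphi^2(\tau_t,y_t)$. ∎

Exact updates produce no variance, but they allow the balance to drift out of control. The task is to average as rarely as possible.

### 2.4 Risk-sensitive security levels

For $\theta>0$, define
$$
\rho^\pm(\theta)=\min_{\tau\in\Delta(S_X)}\max_{y\in S_Y}\sum_x\tau(x)e^{\mp\theta\varphi(x,y)},\qquad
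g^\pm(\theta)=-\frac{\log\rho^\pm(\theta)}{\theta},
$$
$$
I^\pm=\int_0^\infty\max\{g^\pm(\theta),0\}\,d\theta .
$$
Thus $\rho^\pm(\theta)$ is the value of a matrix game, and $g^\pm(\theta)$ is the certainty equivalent of $\pm\varphi$ that $X$ can guarantee under risk aversion $\theta$.

Fix a sign and drop it from the notation. The function $g$ is continuous, is non-increasing by the power mean inequality, and tends to $v$ as $\theta\to0$. For $w>0$, let
$$
\vartheta(w)=\sup\{\theta>0:g(\theta)\ge w\},\qquad K(w)=\int_w^\infty\vartheta(w')\,dw',
$$
where $\sup\emptyset=0$.

**Lemma 3.** Suppose that $p\le0<v$.

(i) The function $\vartheta$ is finite and non-increasing. For $0<w<v$, we have $\vartheta(w)>0$ and $g(\vartheta(w))=w$.

(ii) Either $0<I<\infty$, or $I=\infty$ and the limit $\gamma=-\lim_{\theta\to\infty}\log\rho(\theta)$ exists in $(0,\infty)$. If $p<0$, the first alternative holds.

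(iii) Put
$$
R(\varepsilon)=\begin{cases}I/\varepsilon,& I<\infty,\\ \gamma\,\varepsilon^{-1}\log(1/\varepsilon),&I=\infty.\end{cases} \tag{3}
$$
For each fixed $c>0$, we have $K(c\varepsilon)/\varepsilon\sim R(\varepsilon)$ and $\vartheta(c\varepsilon)=o(R(\varepsilon))$.

*Proof.* Take the sign $+$. Every row has an entry that is at most $p$. Averaging over the columns therefore gives
$$
\rho(\theta)\ge e^{-\theta p}/n\ge 1/n. \tag{4}
$$
Hence $g(\theta)\le(\log n)/\theta$, and (i) follows from continuity and monotonicity.

By the Shapley–Snow theorem [13], the value of a positive matrix game equals the determinant of some square submatrix divided by the nonzero sum of its cofactors. At each $\theta$, therefore, $\rho(\theta)$ agrees with one of finitely many ratios of exponential sums $\sum_i c_ie^{a_i\theta}$. A nonzero exponential sum has no large zeros, so distinct ratios take distinct values for all large $\theta$. By continuity, $\rho$ eventually coincides with a single ratio. Thus
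$$
\rho(\theta)=c_0e^{a\theta}\big(1+O(e^{-b\theta})\big)\qquad(\theta\to\infty)
$$
for some $c_0,b>0$. Eq. 4 gives $a\ge-p\ge0$.

If $a>0$ or $c_0\ge1$, then $\max\{g,0\}$ decays exponentially and $I<\infty$. Otherwise, $\theta g(\theta)\to\gamma=-\log c_0>0$ and $I=\infty$. Since $v>0$ implies $I>0$, this proves (ii).

Finally, $\vartheta(w)$ is the length of the set $\{g\ge w\}$, so $K(w)\to I$ as $w\to0$. If $I<\infty$, then $w\vartheta(w)\le\int_0^w\vartheta\to0$. If $I=\infty$, then $\vartheta(w)\to\infty$ and $w\vartheta(w)=\vartheta(w)g(\vartheta(w))\to\gamma$, so $K(w)\sim\gamma\log(1/w)$. In both cases (iii) follows. ∎

We write $R^\pm$ for the function in Eq. 3, and we set $R^\pm=0$ if $v^\pm=0$.

### 2.5 The depth of a boundary constraint

Suppose that $v^+=0$, so that the target is an endpoint of the interval of enforceability. Against some columns, no action in $\Phi^+$ earns a surplus that could absorb noise. We discard the rows that are nonzero in those columns, and repeat.

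**Definition 3.** Let $A_0=S_X$. Given $A_i$, let $F_i=\Phi^+\cap\Delta(A_i)$. If $F_i\ne\emptyset$, put
$$
B_i=\{y:\varphi(\tau,y)=0\text{ for all }\tau\in F_i\},\qquad
A_{i+1}=\{x\in A_i:\varphi(x,y)=0\text{ for all }y\in B_i\}.
$$
The *depth* $k\in\{1,2,\dots,\infty\}$ is the first index with $F_k=\emptyset$, or $\infty$ if there is none.

The sets $A_i$ decrease and the sets $B_i$ increase. For $i<k$, the game restricted to the rows $A_i$ has value $0$, and $F_i$ is its set of optimal row strategies. Averaging members of $F_i$ gives $\tau^{(i)}\in F_i$ with
$$
\varphi(\tau^{(i)},y)>0\qquad\text{for all }y\notin B_i. \tag{5}
$$
Strict complementarity for matrix games [14] states that a column is used by some optimal column strategy if and only if it yields exactly the value against every optimal row strategy. Hence there is $\eta^{(i)}$ with
$$
\operatorname{supp}\eta^{(i)}=B_i,\qquad \varphi(x,\eta^{(i)})\le0\quad\text{for all }x\in A_i. \tag{6}
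$$
If $k<\infty$, the minimax theorem also gives $\eta^{(k)}$ with $\varphi(x,\eta^{(k)})<0$ for all $x\in A_k$. This last condition is vacuous if $A_k$ is empty.

The depth measures the best available trade between mean and second moment.

**Lemma 4.** Suppose that $v^+=0$. There are constants $\theta_0\in(0,1/2]$ and $c_1,C_1>0$ such that the following hold for $0<\theta\le\theta_0$, with the convention $\theta^\infty=0$.

(i) Some $\tau\in\Phi^+$ satisfies $\theta\varphi^2(\tau,y)-\varphi(\tau,y)\le C_1\theta^k$ for all $y$.

(ii) If $k<\infty$, some $\eta\in\Delta(S_Y)$ satisfies $\theta\varphi^2(x,\eta)-\varphi(x,\eta)\ge c_1\theta^k$ for all $x$.

*Proof.* If $k=\infty$, then $A_{i+1}=A_i$ for some $i$. The function $\varphi^2(\tau^{(i)},\cdot)$ vanishes on $B_i$, and Eq. 5 applies elsewhere. So $\tau^{(i)}$ satisfies (i) for small $\theta$.

Now let $k<\infty$. Choose $c\in(0,1]$ no larger than any of the following finitely many positive numbers:

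- $\varphi(\tau^{(i)},y)$, for $i<k$ and $y\notin B_i$;
- $\varphi^2(x,\eta^{(i)})$, for $i<k$ and $x\in A_i\setminus A_{i+1}$;
- $-\varphi(x,\eta^{(k)})$, for $x\in A_k$.

Take $\theta_0=c/4$. The mixtures below have total mass between $1$ and $2$, so normalizing them affects only the constants.

For (i), let $\delta=2\theta/c\le1/2$ and $\tau=\sum_{i=0}^{k-1}\delta^{k-1-i}\tau^{(i)}$. Note that $\varphi^2(\tau^{(j)},y)=0$ whenever $y\in B_i$ and $j>i$.

- If $y\in B_0$, then $\theta\varphi^2(\tau,y)\le\theta\delta^{k-1}$ and $\varphi(\tau,y)=0$.
- If $y\in B_i\setminus B_{i-1}$ with $1\le i<k$, then $\theta\varphi^2(\tau,y)\le2\theta\delta^{k-1-i}=c\delta^{k-i}\le\varphi(\tau,y)$. The last inequality comes from the term $\tau^{(i-1)}$.
- If $y\notin B_{k-1}$, then $\theta\varphi^2(\tau,y)\le2\theta\le c\le\varphi(\tau,y)$.

For (ii), let $\delta=c\theta/3$ and $\eta=\sum_{i=0}^k\delta^i\eta^{(i)}$. If $x\in A_i$, then $\varphi(x,\eta^{(j)})=0$ for all $j<i$.

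- If $x\in A_i\setminus A_{i+1}$ with $i<k$, then Eq. 6 gives $\varphi(x,\eta)\le2\delta^{i+1}$, whereas $\theta\varphi^2(x,\eta)\ge c\theta\delta^i=3\delta^{i+1}$. The difference is at least $\delta^k$.
- If $x\in A_k$, then $-\varphi(x,\eta)\ge c\delta^k$. ∎

## 3 Autocratic strategies with small variance

**Theorem 1.** Let $S_X$ and $S_Y$ be finite, and let $\varphi\equiv0$ be $\lambda$-enforceable for some $\lambda<1$. As $\varepsilon=1-\lambda\to0$, the least variance is described by the first of the following cases that applies.

**(a)** If some row of $\varphi$ is zero, or if $p^+,p^-\ge0$ and $p^++p^->0$, then $V(\lambda)=0$ for all $\lambda$ close to $1$.

**(b)** If $v^+=v^-=0$, then
$$
V(\lambda)=\frac{1-\lambda}{1+\lambda}\ \min_{\tau\in\Phi^+\cap\Phi^-}\max_{y\in S_Y}\varphi^2(\tau,y)>0 .
$$

**(c)** If $p^+<0=v^+<v^-$, possibly after replacing $\varphi$ by $-\varphi$, then
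$$
V(\lambda)\asymp(1-\lambda)^{2k/(k+1)},
$$
where $k$ is the depth. For $k=\infty$ the exponent is $2$.

**(d)** In every remaining case, $V(\lambda)>0$ for $\lambda$ close to $1$, and
$$
\log\frac1{V(\lambda)}\sim
\begin{cases}
\min\{I^+,I^-\}/\varepsilon,&p^+<0\text{ and }p^-<0,\\
I^+/\varepsilon,&p^+<0\le p^-,\\
I^-/\varepsilon,&p^-<0\le p^+,\\
\max\{R^+(\varepsilon),R^-(\varepsilon)\},&p^+=p^-=0.
\end{cases}
$$

In (c) and (d), the lower bounds on $\sup_{\sigma_Y}\mathbb E[Z^2]$ hold for all strategies of $X$, autocratic or not.

The four lines of (d) are exhaustive because (a) has been excluded. Because (b) and (c) have been excluded, each sign with $p<0$ has $v>0$, and in the last line at least one of $v^\pm$ is positive. By Lemma 3, each right-hand side is therefore, for small $\varepsilon$, a positive finite multiple of $\varepsilon^{-1}$ or of $\varepsilon^{-1}\log(1/\varepsilon)$.

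### 3.1 The two elementary cases

*Proof of Theorem 1(a).* A zero row can be played forever. Otherwise we may assume that $p^+>0$. Choose rows $x^\pm$ with $\varphi(x^+,\cdot)\ge p^+$ and $\varphi(x^-,\cdot)\le0$. Use exact updates only, playing $x^-$ when $\psi_t<1$ and $x^+$ otherwise.

If $0\le\psi_t<1$, then $0\le\psi_{t+1}\le4$. If $1\le\psi_t\le4$ and $4\varepsilon\le p^+$, then $0\le\psi_{t+1}\le\psi_t$. Lemma 2 gives $V(\lambda)=0$. ∎

*Proof of Theorem 1(b).* Let $\sigma_X$ be autocratic. The opponent may continue with either $\eta^+$ or $\eta^-$ forever, so Eq. 2 and Lemma 1 give $\Psi(h)=0$ at every reachable $h$. Letting him play an arbitrary $y$ at $h$ then gives $\varphi(\sigma_X[h],y)=0$. Thus $\sigma_X[h]\in\Phi^+\cap\Phi^-$, and
$$
\mathbb E[Z^2]=\varepsilon^2\sum_t\lambda^{2t}\,\mathbb E\big[\varphi^2(\sigma_X[h_t],y_t)\big].
$$
The opponent can maximize $\varphi^2(\sigma_X[h_t],y)$ in each round, which gives the lower bound. Repeating a minimizing $\tau$ is autocratic and attains it. The minimum is positive because no row is zero. ∎

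### 3.2 Confining the balance

Both remaining constructions use the following device.

**Definition 4.** Let $1\le a<b$ with $\varepsilon(b+4)\le v^+$. Let $\beta:[a,b]\to(0,\infty)$ be non-increasing, with $g^+(\beta(\psi))\ge\varepsilon\psi$. A ledger strategy has an *upper barrier* $(a,b,\beta)$ if:

- for $a\le\psi_t<b$, it plays a minimizer in the definition of $\rho^+(\beta(\psi_t))$ and updates exactly;
- for $\psi_t\ge b$, it plays a maximizer in the definition of $v^+$ and uses the averaged update.

A *lower barrier* is defined by replacing $\varphi$ and $\psi_t$ with $-\varphi$ and $-\psi_t$.

**Lemma 5.** Suppose a ledger strategy has an upper barrier $(a,b,\beta)$. Whatever it does at balances below $a$, and against every opponent, $\psi_t\le b+4$ and
$$
\mathbb P(\psi_t\ge b)\le(t+1)\exp\Big(4\beta(a)-\lambda\int_a^b\beta\Big).
$$

*Proof.* If $\psi_t<b$, then $\psi_{t+1}-\psi_t\le(\varepsilon\psi_t+1)/\lambda\le4$. If $b\le\psi_t\le b+4$, then $\psi_{t+1}\le(\psi_t-v^+)/\lambda\le\psi_t$. This proves the first claim.

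Extend $\beta$ to $\mathbb R$ by its endpoint values, and let $H(\psi)=\lambda\int_a^\psi\beta$. This function is increasing and concave. If $a\le\psi_t<b$, concavity gives
$$
H(\psi_{t+1})-H(\psi_t)\le\beta(\psi_t)(\varepsilon\psi_t-\varphi_t).
$$
The exponential of the right-hand side has conditional mean at most $\exp\big(\beta(\psi_t)[\varepsilon\psi_t-g^+(\beta(\psi_t))]\big)\le1$. If $\psi_t\ge b$, then $H$ does not increase. If $\psi_t<a$, then $H(\psi_{t+1})\le4\beta(a)$. Therefore
$$
\mathbb E\,e^{H(\psi_{t+1})}\le\mathbb E\,e^{H(\psi_t)}+e^{4\beta(a)}.
$$
Since $H(\psi_0)\le0$, induction and Markov's inequality finish the proof. ∎

Since $\sum_t(t+1)\lambda^{2t}\le\varepsilon^{-2}$, the averaged rounds at a barrier contribute at most
$$
\exp\Big(4\beta(a)-\lambda\int_a^b\beta\Big) \tag{7}
$$
to the bound on $\mathbb E[Z^2]$ given by Lemma 2.

### 3.3 Power laws at the boundary

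We use the inequalities
$$
1-z+z^2/3\le e^{-z}\le1-z+z^2\qquad(|z|\le1). \tag{8}
$$

*Proof of Theorem 1(c), lower bound.* Fix any strategy of $X$.

First let $k=\infty$. The opponent plays uniformly in round $0$ and plays $\eta^+$ afterward. With probability at least $1/n$ we have $\varphi_0\le p^+<0$, and then the conditional mean of $W$ is at most $p^+$. Hence $\mathbb E[Z^2]\ge\varepsilon^2(p^+)^2/n$.

Now let $k<\infty$. Apply Lemma 4(ii) at $\theta/3$ and use Eq. 8. This gives a constant $c_2>0$ and, for each $\theta\le\theta_0$, a mixed action $\eta_\theta$ such that
$$
\mathbb E_{y\sim\eta_\theta}\,e^{-\theta\varphi(x,y)}\ge1+c_2\theta^{k+1}\qquad\text{for all }x .
$$
Set $T=\lceil1/\varepsilon\rceil$ and $\theta=M\varepsilon^{1/(k+1)}$, where $M$ is a constant to be chosen. Put
$$
W_t=\sum_{s<t}\lambda^s\varphi_s,\qquad P_t=\prod_{s<t}\big(1+c_2(\theta\lambda^s)^{k+1}\big).
$$
Since $\lambda^s\ge e^{-2}$ for $s<T$, we have $P_T\ge c_2(M/e^2)^{k+1}$. Choose $M$ so that this is at least $2e$. For small $\varepsilon$ we have $\theta\le\theta_0$.

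Let $T'$ be the first time $t$ with $W_t\le-1/\theta$. The opponent plays $\eta_{\theta\lambda^t}$ in rounds $t<T'$ and plays $\eta^+$ from then on. The process $e^{-\theta W_t}/P_t$, stopped at $T'$, is a submartingale starting at $1$. Its value is at most $e^2$ at time $T'$. If $T'>T$, its value at time $T$ is at most $1/2$. Hence
$$
1\le e^2\,\mathbb P(T'\le T)+1/2 .
$$
At time $T'$, the conditional mean of $W$ is at most $-1/\theta$, by Eq. 2. It follows that
$$
\mathbb E[Z^2]\ge\frac{\varepsilon^2}{2e^2\theta^2}\asymp\varepsilon^{2k/(k+1)}. \qquad∎
$$

*Proof of Theorem 1(c), upper bound.* Put $\theta=\varepsilon^{1/(k+1)}$ if $k<\infty$, and $\theta=\theta_0$ otherwise. For small $\varepsilon$, Lemma 4(i) supplies $\tau\in\Phi^+$. Let $L=v^-/\varepsilon$, and fix a constant $\beta_0>0$ with $g^-(\beta_0)\ge3v^-/4$. Consider the ledger strategy that:

1. plays $\tau$ with the averaged update when $-1<\psi_t\le0$;
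2. plays $\tau$ with the exact update when $-L/2<\psi_t\le-1$;
3. uses the lower barrier $(L/2,3L/4,\beta_0)$ when $\psi_t\le-L/2$.

The numerator of every update is non-positive. In the first zone this is because $\tau\in\Phi^+$, and elsewhere it is because $|\varphi|\le1$. With Lemma 5, this shows that the balance stays in $[-3L/4-4,0]$, so the strategy is autocratic. By Eq. 7, the barrier contributes at most $e^{4\beta_0-\beta_0L/8}=o(\varepsilon^2)$ to the variance. It remains to bound the contribution of the first zone.

Let $f_t=e^{\theta\psi_t}\le1$ and $\mu_t=\varphi(\tau,y_t)\in[0,1]$, and let $\chi_t$ be the indicator of the first zone. Dividing a non-positive numerator by $\lambda$ can only decrease it. Conditional on $h_t$ and $y_t$, we therefore have the following bounds.

1. In the first zone, $f_t\ge1/2$ and $f_{t+1}\le f_te^{-\theta\mu_t}\le f_t-\theta\mu_t/4$.
2. In the second zone, Eq. 8 and Lemma 4(i) bound the mean of $f_{t+1}$ by $f_t\big(1-\theta\mu_t+\theta^2\varphi^2(\tau,y_t)\big)\le f_t+C_1\theta^{k+1}$.
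3. In the third zone, $f_{t+1}\le e^{-\theta(L/2-1)}$.

Both $\theta^{k+1}$ and $e^{-\theta(L/2-1)}$ are $O(\varepsilon)$. For the second, note that $\theta L\ge v^-\varepsilon^{-1/2}$ when $\varepsilon$ is small. So there is a constant $C_2$, depending only on $\varphi$, with
$$
\tfrac{\theta}{4}\,\mathbb E[\chi_t\mu_t]\le\mathbb E f_t-\mathbb E f_{t+1}+C_2\varepsilon .
$$
Multiply by $\lambda^{2t}$ and sum over $t$. Summation by parts gives $\sum_t\lambda^{2t}(\mathbb Ef_t-\mathbb Ef_{t+1})\le f_0=1$, so
$$
\sum_t\lambda^{2t}\,\mathbb E[\chi_t\mu_t]\le\frac{4(1+C_2)}{\theta}.
$$
Using Lemma 4(i) again,
$$
\sum_t\lambda^{2t}\,\mathbb E[\chi_t\,\varphi^2(\tau,y_t)]\le\frac{4(1+C_2)}{\theta^2}+\frac{C_1\theta^{k-1}}{\varepsilon}=O(\theta^{-2}).
$$
Lemma 2 now yields $V(\lambda)=O(\varepsilon^2\theta^{-2})=O(\varepsilon^{2k/(k+1)})$. ∎

### 3.4 Exponential and faster rates

For the lower bound in (d), the opponent tries to turn a small shortfall into one that cannot be repaid. The next lemma shows that he succeeds, on the logarithmic scale, as often as Lemma 5 allows.

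**Lemma 6.** Suppose that $p^+\le0<v^+$, and fix $d_0>0$. For every strategy of $X$ and every $d\ge d_0$, some strategy of $Y$ gives
$$
\mathbb E[(W-d)^2]\ge\exp\big(-(1+o(1))R^+(\varepsilon)\big).
$$
The term $o(1)$ is uniform in $d$ and in the strategy of $X$.

*Proof.* We drop the superscript $+$ from $v,\rho,g,\vartheta,K$ and $R$. Define the outstanding debt by $D_0=d$ and $D_{t+1}=(D_t-\varphi_t)/\lambda$. Then
$$
d-W=\lambda^t\Big(D_t-\sum_{s\ge0}\lambda^s\varphi_{t+s}\Big).
$$
If $D_t\ge v/\varepsilon+1$ and the opponent switches permanently to $\eta^+$, Eq. 2 and Jensen's inequality give
$$
\mathbb E[(W-d)^2\mid h_t]\ge\lambda^{2t}. \tag{9}
$$

*The phases.* Fix $r\in(1,2]$, and put $a_i=d_0r^i$ for $i\in\mathbb Z$. Let $N=O(\log(1/\varepsilon))$ be the least index with $a_N\ge v/\varepsilon+1$. The opponent runs phases $i=0,\dots,N-1$ in order.

Phase $i$ starts with debt at least $a_i$. It succeeds as soon as the debt is at least $a_{i+1}$, possibly at once, and it fails if the debt first falls below $a_{i-1}$. After a failure, the opponent plays arbitrarily. During phase $i$, he plays an optimal column strategy of the game defining $\rho(\theta_i)$, where
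$$
\theta_i=\vartheta(\varepsilon a_{i-2})+\frac4{a_{i-1}-a_{i-2}}.
$$

*One phase.* By the definition of $\vartheta$, we have $g(\theta_i)<\varepsilon a_{i-2}$. While the phase lasts,
$$
\mathbb E\big[e^{\lambda\theta_i(D_{t+1}-D_t)}\mid h_t\big]\ge e^{\theta_i(\varepsilon D_t-g(\theta_i))}\ge e^{\theta_i\varepsilon(a_{i-1}-a_{i-2})}\ge e^{4\varepsilon}\ge\lambda^{-2}.
$$
Count time from the start of the phase, and let $T_i$ be its length. Then $\lambda^{2t}e^{\lambda\theta_i(D_t-a_i)}$, stopped at $T_i$, is a bounded submartingale whose initial value is at least $1$.

Suppose the phase does not succeed at once. During the phase $\varepsilon D_t\le\varepsilon a_N\le3$, so the debt rises by at most $8$ per round. The limit of the submartingale is therefore:

- at most $\lambda^{2T_i}e^{\theta_i(a_{i+1}-a_i+8)}$ on success;
- at most $e^{-\lambda\theta_i(a_i-a_{i-1})}\le e^{-2}<1/2$ on failure;
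- zero if the phase never ends.

Conditional on the history at the start of the phase, we obtain
$$
\mathbb E\big[\lambda^{2T_i}\mathbf 1\{\text{success}\}\big]\ge\tfrac12\,e^{-\theta_i(a_{i+1}-a_i+8)}. \tag{10}
$$
This bound is trivially true for an immediate success.

*Combining the phases.* After the last success, the opponent switches to $\eta^+$. Eqs. 9 and 10 give
$$
-\log\mathbb E[(W-d)^2]\le O(N)+\sum_{i=0}^{N-1}\vartheta(\varepsilon a_{i-2})(a_{i+1}-a_i+8),
$$
where the implied constant depends only on $r$ and $d_0$. The term $O(N)$ is $o(R)$.

There is an index $i_0$, independent of $\varepsilon$, such that for all $i\ge i_0$,
$$
a_{i+1}-a_i+8\le r(a_{i+1}-a_i)=r^4(a_{i-2}-a_{i-3}).
$$
The terms with $i<i_0$ are $o(R)$ by Lemma 3(iii). Since $\vartheta$ is non-increasing, the remaining terms sum to at most
$$
r^4\int_{a_{-3}}^\infty\vartheta(\varepsilon z)\,dz=\frac{r^4K(\varepsilon a_{-3})}{\varepsilon}\sim r^4R(\varepsilon).
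$$
Since $r>1$ can be arbitrarily close to $1$, the lemma follows. ∎

*Proof of Theorem 1(d), lower bound.* Let $d_0$ be the smallest nonzero absolute value of an entry of $\varphi$. Fix any strategy of $X$, and let $x$ be a row that she plays with probability at least $1/m$ in round $0$.

Suppose that $p^+\le0$ and that $\varphi(x,y)<0$ for some $y$. The opponent opens with $y$. If $x$ is realized, then $W=\lambda(W'-d)$, where $W'=\sum_{s\ge0}\lambda^s\varphi_{s+1}$ and $d=-\varphi(x,y)/\lambda\ge d_0$. If $v^+>0$, Lemma 6 applied to the continuation gives
$$
\mathbb E[Z^2]\ge\exp\big(-(1+o(1))R^+\big),
$$
because the factor $\varepsilon^2\lambda^2/m$ is absorbed in the error term. If $v^+=0$, continuing with $\eta^+$ gives $\mathbb E[Z^2]\ge\varepsilon^2d_0^2/m$. The symmetric statements hold if $p^-\le0$ and row $x$ has a positive entry.

If $p^+<0$, every row has a negative entry. If $p^-<0$, every row has a positive entry. This gives the lower bounds in the first three lines of (d). If $p^+=p^-=0$, row $x$ is nonzero, so at least one of the two arguments applies. In either event $\mathbb E[Z^2]\ge\exp(-(1+o(1))\max\{R^+,R^-\})$. ∎

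*Proof of Theorem 1(d), upper bound.* For a sign with $p\le0<v$, consider the barrier with
$$
a=1,\qquad b=v/\varepsilon-4,\qquad\beta(\psi)=\vartheta(\varepsilon\psi).
$$
It is admissible for small $\varepsilon$, by Lemma 3(i). The exponent in Eq. 7 is
$$
4\vartheta(\varepsilon)-\frac{\lambda}{\varepsilon}\big(K(\varepsilon)-K(v-4\varepsilon)\big)=-(1+o(1))R(\varepsilon). \tag{11}
$$
Here we used Lemma 3(iii) and the fact that $K(v-4\varepsilon)=O(\varepsilon)$.

If $p^+,p^-<0$, use this barrier on both sides, and play any action with exact updates when $|\psi_t|<1$. The balance is bounded, so the strategy is autocratic. Lemma 2 and Eq. 11 give the first line of (d).

If $p^+\le0<v^+$ and $p^-\ge0$, use only the upper barrier. When $\psi_t<1$, play a row with no positive entry and update exactly. The balance then stays in $[0,b+4]$, and $V(\lambda)\le\exp(-(1+o(1))R^+)$. This gives the second line, and the third is symmetric. For the last line, use this construction on the side with the larger $R$. ∎

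## 4 Properties of low-variance strategies

### 4.1 Reactive learning strategies

A strategy is *opponent-conditioned* if its mixed action depends only on the opponent's past actions. Every reactive learning strategy has this property, and every enforceable constraint can be enforced within this class [3].

**Theorem 2.** Suppose that $\min\{p^+,p^-\}<0$. There are constants $c,C>0$, depending only on $\varphi$, such that for $1/2\le\lambda<1$ every opponent-conditioned $(\varphi,\lambda)$-autocratic strategy satisfies
$$
c(1-\lambda)\le\sup_{\sigma_Y}\mathbb E[Z^2]\le C(1-\lambda).
$$

*Proof.* Let $\tau_t$ be the mixed action in round $t$, and put $\mu_t=\varphi(\tau_t,y_t)$. Testing the strategy against fixed sequences of columns shows that $\sum_t\lambda^t\mu_t=0$ along every sequence. So $W=\sum_t\lambda^t(\varphi_t-\mu_t)$ is a sum of martingale differences, and $\mathbb E[Z^2]\le\varepsilon^2/(1-\lambda^2)\le\varepsilon$.

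For the lower bound, assume that $q=-p^+>0$. We build a fixed sequence of columns recursively. The columns $y_0,\dots,y_{t-1}$ determine $\tau_t$. Choose a row $x_t^*$ with $\tau_t(x_t^*)\ge1/m$, and then choose $y_t$ with $\varphi(x_t^*,y_t)\le-q$. The variance of $\varphi_t$ is at least $z_t^2/m$, where $z_t=\mu_t-\varphi(x_t^*,y_t)\ge\mu_t+q$.

Take $T=\lceil\varepsilon^{-1}\log(4/q)\rceil$. Since $\sum_t\lambda^t(\mu_t+q)=q/\varepsilon$ and $\mu_t+q\le2$,
$$
\sum_{t<T}\lambda^tz_t\ge\frac{q-2\lambda^T}{\varepsilon}\ge\frac q{2\varepsilon}.
$$
By the Cauchy–Schwarz inequality,
$$
\mathbb E[Z^2]\ge\frac{\varepsilon^2}m\sum_{t<T}\lambda^{2t}z_t^2\ge\frac{q^2}{4mT}\ge\frac{q^2\,\varepsilon}{4m(1+\log(4/q))}.\qquad∎
$$

### 4.2 Strategies with bounded memory

An *$N$-state strategy* has an initial state, a mixed action for each of $N$ states, and a deterministic rule that updates the state from the realized pair of actions. All of these may depend on $\lambda$. Strategies that recall a fixed number of rounds are special cases.

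**Proposition 1.** Suppose that case (a) of Theorem 1 does not apply. For each $N$ there is a constant $M$ such that, for all $\lambda$ close to $1$, every autocratic $N$-state strategy has $\sup_{\sigma_Y}\mathbb E[Z^2]\ge(1-\lambda)^M$.

*Proof.* Fix one of the finitely many choices of initial state and update rule. The opponent faces a finite discounted Markov decision process. The largest and smallest values of $\mathbb E[W]$ from each state are the unique solutions of Bellman equations. They are therefore semialgebraic functions of $\lambda$ and of the $N$ mixed actions.

The strategy is autocratic exactly when both values vanish at the initial state. By Lemma 1, both then equal $\Psi$ at every reachable state. The same lemma expresses $\sup_{\sigma_Y}\mathbb E[W^2]$ as the value of another finite Markov decision process, with discount factor $\lambda^2$. This value is also semialgebraic.

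By the Tarski–Seidenberg theorem, the infimum $V_N(\lambda)$ over autocratic $N$-state strategies is semialgebraic on the set of $\lambda$ for which such strategies exist. That set either contains or avoids an interval $(\lambda_0,1)$. In the second case there is nothing to prove. In the first, $V_N\ge V>0$ near $1$, by Theorem 1. A positive semialgebraic function of $\varepsilon$ is bounded below by a power of $\varepsilon$ near $0$ [15, Section 2.6]. ∎

### 4.3 Computation and the size of the game

For rational $\varphi$, the applicable case of Theorem 1 and the depth can be found in polynomial time. Each of $v^\pm$ takes one linear program. Each step of Definition 3 takes at most $n+1$ linear programs, and the procedure stops or stabilizes within $m+1$ steps.

**Proposition 2.** If $v^+=0<v^-$ and the depth $k$ is finite, then $m\ge2k+1$ and $n\ge2k$.

*Proof.* Let $i<k$. If $F_{i+1}=F_i$, then all later sets $F_j$ would equal $F_i$, and the depth would be infinite. So there are $\tau\in F_i$, $x\in\operatorname{supp}\tau$ and $y\in B_i$ with $\varphi(x,y)\ne0$.

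Since $\varphi(\tau,y)=0$, a second row in the support of $\tau$ is nonzero in column $y$. Both rows lie in $A_i\setminus A_{i+1}$.

By Eq. 6 and $\tau\in\Phi^+$, we have $\varphi(x,\eta^{(i)})=0$. Hence row $x$ is nonzero in a second column of $B_i$. Since $x\in A_i$, neither column lies in $B_{i-1}$, where $B_{-1}=\emptyset$.

Letting $i$ vary gives $2k$ distinct columns and $2k$ distinct rows. Each of these rows is used by a member of $\Phi^+$, so it satisfies $\varphi(x,\eta^{(0)})=0$. Since $v^->0$, some further row has $\varphi(x,\eta^{(0)})<0$. ∎

## 5 Applications and examples

Each matrix below can be read as a linear payoff constraint. For instance, if $u_Y=\varphi$, then $X$ is setting her opponent's payoff to zero.

### 5.1 Two-action games and additive constraints

Suppose that $m=2$ and $v^+>0$. Every column of $\varphi$ increases strictly as we move from a member of $\Phi^-$ toward a maximizer for $v^+$. The endpoints of the segment $\Delta(S_X)$ therefore give $p^+>0$ and $p^-\ge0$. The case $v^->0$ is symmetric. Thus only cases (a) and (b) occur when $X$ has two actions.

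The same holds for additive constraints, $\varphi(x,y)=\phi_X(x)+\phi_Y(y)$, because then $p^\pm=v^\pm$. This covers the prisoner's dilemma, hawk-dove and donation games of [3], and it explains why the other rates do not appear there. Matching pennies with entries $\pm1$ is in case (b), with $V(\lambda)=(1-\lambda)/(1+\lambda)$.

### 5.2 Three-action games

Consider
$$
\varphi_A=\begin{pmatrix}2&-1\\-1&2\\-1&-1\end{pmatrix},\qquad
\varphi_B=\begin{pmatrix}2&-1&0\\-1&2&0\\-1&-1&-1\end{pmatrix},\qquad
\varphi_C=\begin{pmatrix}1&0\\0&1\\-1&0\end{pmatrix}.
$$

For $\varphi_A$, we have $p^+=-1$, $v^+=1/2$ and $p^-=v^-=1$. Also $\rho^+(\theta)=(e^{\theta}+e^{-2\theta})/2$, which is below $1$ exactly when $1<e^\theta<(1+\sqrt5)/2$. Theorem 1(d) gives
$$
\lim_{\lambda\to1}(1-\lambda)\log\frac1{V(\lambda)}=\int_0^{\log\frac{1+\sqrt5}2}\frac1\theta\log\frac{2}{e^\theta+e^{-2\theta}}\,d\theta\approx0.116 .
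$$
By Theorem 2, every autocratic reactive learning strategy for this constraint has worst-case variance of order $1-\lambda$.

For $\varphi_B$, the extra column lowers $v^+$ to $0$. The set $B_0$ consists of that column alone, and $F_1=F_0$. The depth is infinite, so $V(\lambda)\asymp(1-\lambda)^2$.

For $\varphi_C$, we have $p^+=p^-=v^-=0$ and $v^+=1/2$. Since $\rho^+(\theta)=(1+e^{-\theta})/2\to1/2$,
$$
\log\frac1{V(\lambda)}\sim\frac{\log2}{1-\lambda}\,\log\frac1{1-\lambda}.
$$

### 5.3 Nested matching pennies

Fix an integer $k\ge1$. Both players have actions $(i,a)$, with level $i\in\{0,\dots,k-1\}$ and side $a\in\{-1,1\}$. Player $X$ has one further action, $\bot$. Let $\varphi(\bot,\cdot)=-1$ and
$$
\varphi\big((i,a),(j,b)\big)=\begin{cases}1,&i<j,\\ab,&i=j,\\0,&i>j.\end{cases}
$$

**Proposition 3.** This constraint is enforceable for every discount factor, and
$$
V(\lambda)\asymp(1-\lambda)^{2k/(k+1)}.
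$$
For $k\ge2$, no constraint with fewer actions for either player has this rate.

*Proof.* The uniform mixture of the two rows of level $k-1$ has mean zero in every column, so repeating it is autocratic for every $\lambda$. The uniform mixture of the two columns of level $0$ shows that $v^+=0$. Also $p^+=-1$ and $v^-=1$, so case (c) applies.

We show by induction that $A_i$ consists of the rows of level at least $i$, together with $\bot$ when $i=0$. Let $i<k$ and $\tau\in F_i$. The means of $\tau$ vanish in the columns below level $i$. In the two columns of level $i$, they are non-negative and sum to $-2\tau(\bot)$, so they vanish there too. On the other hand, the uniform mixture of the rows of level $i$ belongs to $F_i$ and has mean $1$ in every higher column.

Thus $B_i$ consists of the columns of level at most $i$, and $A_{i+1}$ consists of the rows of level greater than $i$. The depth is $k$, and Theorem 1(c) gives the rate. For $k\ge2$, this rate can arise only in case (c) with depth $k$, so Proposition 2 gives the last claim. ∎

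For $k=2$, the matrix is
$$
\begin{pmatrix}1&-1&1&1\\-1&1&1&1\\0&0&1&-1\\0&0&-1&1\\-1&-1&-1&-1\end{pmatrix}.
$$
The exponent $4/3$ has an intuitive explanation. Suppose $X$ uses the first two rows with total probability $\delta$ and otherwise uses the next two. Against the first two columns, she accumulates noise of size $\sqrt{\delta/\varepsilon}$. Against the last two, she faces unit noise but earns a surplus $\delta$ per round, which limits her shortfall to about $1/\delta$. These effects balance at $\delta=\varepsilon^{1/3}$, where $Z$ has size $\varepsilon^{2/3}$.

## 6 Discussion

The results mark a limit of the reduction in [3]. To control a mean, a player can replace her realized actions by their averages and lose nothing. To control the variance as well, she may have to do the opposite: record her realized actions exactly, and average only near the ends of the range of balances she can repay. In case (d), no fixed amount of finite-state memory achieves the optimal rate.

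Requiring an exactly correct mean does not worsen the rates in cases (c) and (d), since the lower bounds there apply to all strategies. The position of the target matters much more. Inside the interval of enforceability, the least variance is zero or at most exponentially small. At an endpoint, as when an opponent is held to his minimax payoff, it can follow a power law. Fractional exponents require special structure: if $\varphi$ has no zero entry, then $A_1$ is empty and the depth is $1$.

We have measured the discounted sum along the infinite path of play. If $\lambda$ is instead a continuation probability, the normalized total at termination has conditional mean $Z$ given that path. Our lower bounds carry over by Jensen's inequality, but our upper bounds do not account for the randomness of the termination time. We also leave open the leading constants in case (c), and the best power in Proposition 1 as a function of the number of states.
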